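# Finding the Quantizer Resolution That Preserves the Redundancy of a Binary-Input Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

A channel output quantizer is usually judged by the fraction of mutual information that it loses. At large SNR even a hard decision passes this test, although it can multiply the parity that a code needs. We ask how many quantization levels keep this redundancy, the conditional entropy of the input, within a given factor of its unquantized value. We obtain three results, all for equiprobable binary inputs and matched decoding.

First, for the 2-PAM Gaussian channel at large SNR, $2\ln^*(\mathrm{SNR})+O(1)$ levels are necessary and sufficient for any fixed factor above one, where $\ln^*$ is the iterated logarithm. We find the exact asymptotic penalty on both sides of this window.

Then we consider the worst binary-input channel whose redundancy is at least $h$. As $h\to0$, a quantizer with $(2/d+o(1))\ln\ln(1/h)$ levels can guarantee the factor $(e^d-1)/d+o(1)$, and no smaller one.

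Finally, we show that for 2-PAM, the relative capacity loss of every symmetric threshold quantizer strictly decreases with SNR when its thresholds are fixed relative to the noise. This proves a conjecture of Yu. It also shows that the Lloyd–Max quantizer minimizes the worst-case relative loss over all SNRs.

## 1 Introduction

A demodulator passes only finitely many values to the decoder, and its designer has to decide how many are enough. The answer depends on how the loss is measured.

### 1.1 Rate and Redundancy

Let $X$ be an equiprobable bit, $Y$ the channel output, and $Z$ its quantized version. The achievable rate is $I(X;Z)=\ln2-H(X|Z)$. Thus $H(X|Z)/\ln 2$ is the fraction of a long code that is spent on parity, and we call $H(X|Z)$ the *redundancy*.

On a nearly noiseless channel, a negligible relative loss of rate can hide a large relative increase of redundancy. We study the resolution that prevents this increase.

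### 1.2 Background

Optimal quantizers for binary inputs are threshold rules on the likelihood ratio [4], and they can be computed numerically [7, 11]. With $N$ levels, the worst-case additive loss has order $N^{-2}$ [5, 12]. This bound preserves a redundancy $h$ up to a constant factor only when $N$ has order $h^{-1/2}$.

Bhatt, Nazer, Ordentlich and Polyanskiy [2] studied multiplicative guarantees at the opposite extreme. When the mutual information $I$ is small, $\Theta(\log(1/I))$ levels are needed in the worst case to keep a constant fraction of it. For 2-PAM, two levels are known to keep the fraction $2/\pi$ at every SNR [2, Section I]. Their Proposition 6 treats nearly noiseless channels with two levels. We know of no earlier determination of the resolution that preserves the redundancy.

Our starting point is Chapter 2 of Yu's thesis [13], on the 2-PAM Gaussian channel. It finds the large SNR threshold for three levels, reduces the small SNR problem to Lloyd–Max quantization [8], and derives an inverse-square law for large $N$ following Panter and Dite [10]. It conjectures that the minimum relative capacity loss decreases with SNR, and on that basis proposes $\sqrt3\pi/(2N^2)$ as an estimate of the worst-case loss.

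### 1.3 Layout

In Section 2 we find the required resolution for the Gaussian channel, and in Section 3 for the worst channel. In Section 4 we return to the relative loss of capacity and prove the conjecture. Section 5 lists open problems. The longer proofs are in the appendices.

### 1.4 Preliminaries

The input $X$ is uniform on $\{\pm1\}$, and information is measured in nats. An $N$-level quantizer is a measurable function of $Y$ with at most $N$ values.

Let $U$ be half the log-likelihood ratio of $Y$. On finite values of $U$ we can write $P(X=x,U\in du)=\frac12e^{xu}m(du)$ for a measure $m$. Reporting the value $v$ in place of $u$ contributes $C(u,v)\,m(du)$ to the expected logarithmic loss, where

$$C(u,v)=\tfrac12\left[e^u\ln(1+e^{-2v})+e^{-u}\ln(1+e^{2v})\right].$$

The redundancy $H(X|Z)$ is the minimum expected logarithmic loss when one value is reported per cell. Put $K(u)=C(u,u)$, so that $H(X|Y)=\int K\,dm$. Direct calculation gives

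$$B(u,v):=C(u,v)-K(u)=\int_v^u\sinh(u-t)\operatorname{sech}t\,dt,\tag{1}$$

$$|u|e^{-|u|}\le K(u)\le(|u|+1)e^{-|u|},\qquad K''=K-\operatorname{sech}u.\tag{2}$$

The 2-PAM Gaussian channel is $Y=gX+W$, where $W$ has the standard normal density $\phi$. Its SNR is $s=g^2$. Here $U=gY$ and $m(du)=\gamma w(u)\,du$, with

$$w(u)=e^{-u^2/(2s)},\qquad\gamma=e^{-s/2}/\sqrt{2\pi s}.$$

For a cell $A$ on the $u$-axis, define

$$p_A=\int_Awe^u\,du,\qquad q_A=\int_Awe^{-u}\,du,\qquad\delta(A)=\min_v\int_Aw(u)B(u,v)\,du.$$

The minimum is attained at the centroid $v_A=\frac12\ln(p_A/q_A)$. With $E(A)=p_A\ln(1+q_A/p_A)+q_A\ln(1+p_A/q_A)$, we have $\delta(A)\le E(A)$ and

$$H(X|Z)=\frac\gamma2\sum_AE(A)=H(X|Y)+\gamma\sum_A\delta(A).\tag{3}$$

By (2), $\int K\,du=\pi$. This recovers the known limit [1]

$$H(X|Y)=(\pi+o(1))\gamma\qquad(g\to\infty).\tag{4}$$

A *threshold quantizer* has intervals as cells. It is *symmetric* if its set of thresholds is invariant under $y\mapsto-y$. We use the following tool.

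**Lemma 1.** *For the 2-PAM Gaussian channel with $g>0$ and $N\ge2$, the maximum of $I(X;Z)$ over $N$-level quantizers is attained by a symmetric threshold quantizer with exactly $N$ cells.*

Appendix A proves it by adapting the shift argument familiar from log-concave quantization. See [3, 6, 9] for related results.

## 2 Redundancy of Quantized 2-PAM at Large SNR

### 2.1 Problem Definition

The redundancy ratio of the best $N$-level quantizer is

$$\rho_N(g)=\min_Z\frac{H(X|Z)}{H(X|Y)}.$$

Let $\ln^*x$ be the number of logarithms needed to bring $x$ down to at most $1$. We define

$$\Lambda_1=g^2/2,\qquad\Lambda_{k+1}=\ln\Lambda_k,\qquad L=\ln^*\Lambda_1.$$

### 2.2 Asymptotic Solution

**Theorem 2.** *For the 2-PAM Gaussian channel, let $g\to\infty$, and let $N\ge2$ depend on $g$. Put $k=\lfloor N/2\rfloor$ and $n=N-2L$.*

*(a) If $n\to-\infty$, in particular if $N$ is fixed, then*

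$$\rho_N(g)\sim\begin{cases}\Lambda_k/\pi,&N=2k,\\[2pt] (2/\pi)\sqrt{\Lambda_k\ln2},&N=2k+1.\end{cases}$$

*(b) If $n\to+\infty$, then*

$$\rho_N(g)-1\sim\frac{J^3}{24\pi n^2},\qquad J=\int_{-\infty}^\infty(\operatorname{sech}u)^{1/3}du=\frac{\sqrt\pi\,\Gamma(1/6)}{\Gamma(2/3)}.$$

We prove the theorem in Appendix B. The constant in (b) is about $5.13$. The first cases of (a) are listed below.

| $N$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\pi\rho_N(g)\sim$ | $g^2/2$ | $g\sqrt{2\ln2}$ | $2\ln g$ | $\sqrt{8\ln2\,\ln g}$ | $\ln\ln g$ |

**Corollary 3.** *For every fixed $\epsilon>0$, the least $N$ with $\rho_N(g)\le1+\epsilon$ is $2L+O_\epsilon(1)$ as $g\to\infty$.*

*Proof.* This least $N$ is at least $2$ for large $g$. If $N-2L\to-\infty$ along a sequence, then $\rho_N\to\infty$ by (a). If $N-2L\to+\infty$, then $\rho_{N-1}\to1$ by (b). Both contradict the choice of $N$. ∎

### 2.3 Summary

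Errors come mostly from outputs with $|U|=O(1)$, while typical outputs have $|U|\approx g^2$. The thresholds must bridge these two scales, and each can be at most roughly the exponential of the previous one. This takes about $L$ levels on each side. The inverse-square law of [13, Section 2.5] then applies to the remaining $N-2L$ levels.

The thresholds must adapt to the SNR. A symmetric threshold quantizer that is fixed on the $y$-axis, such as the small SNR approximation of [13], has redundancy ratio at least proportional to $g$. This follows from (7) and (8) in Appendix B.

## 3 Redundancy of the Worst Binary-Input Channel

### 3.1 Problem Definition

We now allow every binary-input channel, with any output alphabet, and design the quantizer for the channel. The worst-case ratio is

$$\bar\rho_N(h)=\sup_{P_{Y|X}:\,H(X|Y)\ge h}\ \inf_Z\frac{H(X|Z)}{H(X|Y)},$$

where the infimum is over $N$-level quantizers.

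### 3.2 Trade-off between Redundancy and Resolution

**Theorem 4.** *If $h\to0$ and $2\ln\ln(1/h)/N\to d\in(0,\infty)$, then*

$$\bar\rho_N(h)\to\frac{e^d-1}{d}.$$

We prove the theorem in Appendix C. The lower bound uses a symmetric channel.

### 3.3 Summary

Since $\bar\rho_N$ is nonincreasing in $N$, guaranteeing the factor $1+\epsilon$ takes $(2/d+o(1))\ln\ln(1/h)$ levels, where $(e^d-1)/d=1+\epsilon$. By (4) and Corollary 3, a Gaussian channel with redundancy $h$ needs only $2\ln^*(1/h)+O_\epsilon(1)$ levels. Thus the tolerance $\epsilon$ changes the leading coefficient for the worst channel, but only the additive constant for the Gaussian channel.

## 4 Relative Loss of Capacity at Every SNR

### 4.1 Problem Definition

For a quantizer $Z$ that is fixed on the $y$-axis of the Gaussian channel, define

$$R(Z,g)=1-\frac{I(X;Z)}{I(X;Y)}.$$

Let $R_N(g)$ be its minimum over $N$-level quantizers. A second-order expansion in $g$ gives [13, Section 2.4]

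$$\lim_{g\to0}R(Z,g)=D(Z):=\mathrm E\big[\operatorname{Var}(W\mid Z(W))\big].$$

Let $D_N$ be the minimum of $D(Z)$. It is attained by the Lloyd–Max quantizer [8], which is unique because $\phi$ is log-concave [6], and is therefore symmetric.

### 4.2 Monotonicity and the Worst-Case Loss

**Theorem 5.** *For the 2-PAM Gaussian channel and every symmetric threshold quantizer $Z$ with at least two cells, $R(Z,g)$ is strictly decreasing in $g>0$.*

We prove the theorem in Appendix D.

**Corollary 6.** *For every $N\ge2$, the function $R_N(g)$ is strictly decreasing. Among all $N$-level quantizers, the Lloyd–Max quantizer minimizes $\sup_{g>0}R(Z,g)$, and the minimum is $D_N$. For every $g>0$,*

$$R_N(g)<D_N\le\frac{\sqrt3\,\pi}{2N^2}.$$

*Proof.* Let $g_1<g_2$, and let $Z$ be the quantizer given by Lemma 1 at $g_1$. Then

$$R_N(g_2)\le R(Z,g_2)<R(Z,g_1)=R_N(g_1).$$

Every $N$-level quantizer has $\sup_gR(Z,g)\ge D(Z)\ge D_N$. By Theorem 5, the Lloyd–Max quantizer has $R(Z,g)<D_N$ for all $g>0$. The bound on $D_N$ is verified in Appendix E. ∎

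### 4.3 Summary

The first statement of the corollary is the conjecture of [13, Section 2.5]. The last one shows that the high-rate estimate proposed there is an upper bound for every $N\ge2$ and every SNR. For $N=2$ we have $D_2=1-2/\pi$, which recovers the known hard-decision bound.

## 5 Conclusion and Future Work

The two relative losses of quantized 2-PAM are governed by opposite ends of the SNR range. The loss of rate is worst at zero SNR, where a fixed quantizer controls it. The redundancy ratio is unbounded at large SNR for every fixed $N$, but about $2\ln^*(\mathrm{SNR})$ adaptive levels control it.

The following problems are not settled here.

1. Theorem 2 is asymptotic, and $L$ grows very slowly: it equals $3$ from $15$ dB to $68$ dB. Explicit bounds inside the window $N=2L+O(1)$ would be useful for design.
2. We do not know whether Theorem 5 holds for all asymmetric threshold quantizers.
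3. The resolution that preserves the redundancy of $K$-PAM or 8PSK remains to be found.

## Appendix A: Proof of Lemma 1

For $v<v'$,

$$B(u,v)-B(u,v')=\cosh u\left[(v'-v)\tanh u-\int_v^{v'}\tanh t\,dt\right].$$

This changes sign once, at the point $T(v,v')$ whose hyperbolic tangent is the average of $\tanh$ over $[v,v']$. Hence reassigning each $u$ to its best centroid turns any quantizer into a threshold quantizer, without increasing the loss.

The loss is continuous in the ordered thresholds on $[-\infty,\infty]^{N-1}$, so an optimum exists. Splitting a cell strictly reduces the loss, so the optimal thresholds $t_1<\dots<t_{N-1}$ are finite and distinct. Put $t_0=-\infty$, $t_N=\infty$ and $V(a,b)=v_{[a,b]}$. Optimality gives

$$t_j=T\big(V(t_{j-1},t_j),V(t_j,t_{j+1})\big).$$

Both $V$ and $T$ are strictly increasing in each argument. We compare them under a shift by $\epsilon>0$. The function $\psi(\theta)=\ln\int_a^bwe^{\theta u}du$ is strictly convex, so

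$$V(a+\epsilon,b+\epsilon)=\epsilon+\tfrac12\left[\psi(1-\epsilon/s)-\psi(-1-\epsilon/s)\right]<V(a,b)+\epsilon.$$

Also, $\tanh(t+\epsilon)$ is a concave function of $\tanh t$. Jensen's inequality gives $T(v+\epsilon,v'+\epsilon)\le T(v,v')+\epsilon$.

The reflected thresholds $t'_j=-t_{N-j}$ satisfy the same equations. Suppose $t'\ne t$. After exchanging $t$ and $t'$ if needed, $\epsilon=\max_j(t'_j-t_j)$ is positive. Monotonicity and the two shift inequalities give $t'_j<t_j+\epsilon$ for every $j$, a contradiction. ∎

## Appendix B: Proof of Theorem 2

By Lemma 1 we consider only symmetric threshold quantizers. Let $0\le a_0<\dots<a_{k-1}$ be the nonnegative thresholds on the $u$-axis, and put $a_k=\infty$. For even $N$ we have $a_0=0$. By (3),

$$M:=\frac{H(X|Z)}\gamma=2\ln2\int_0^{a_0}w\cosh u\,du+\sum_{j=0}^{k-1}E([a_j,a_{j+1}]).\tag{5}$$

By (4), the redundancy ratio is $M/(\pi+o(1))$. We take $g$ large throughout, so $M\ge1$.

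### B.1 Bounds on a Single Cell

The function $E$ increases in both $p$ and $q$, and

$$q\ln(p/q)\le E\le q+q\ln(1+p/q).$$

For $0\le a<b\le\infty$, the cell $[a,b]$ has $q\le e^{-a}$ and $p\le\min\{e^b,1/\gamma\}$. Hence

$$E([a,b])\le e^{-a}\big(a+\min\{b,\ln(1/\gamma)\}+2\big).\tag{6}$$

In the other direction, consecutive thresholds satisfy

$$\min\{a_{j+1},s\}\le e^4M\exp(\min\{a_j,s\}).\tag{7}$$

To see this, write $a=a_j$ and $b=\min\{a_{j+1},s\}$. If $a\ge g$, then (7) follows from $s\le e^g$. If $a<g$ and $b\le a+1$, it follows from $a+1\le e^a$.

In the remaining case, $w\ge e^{-2}$ on $[a,a+1]$, so $q\ge e^{-a-3}$. Also $we^u\ge e^{u/2}$ on $[b-1,b]$, so $p\ge e^{(b-1)/2}$. Thus $M\ge E\ge e^{-a-3}b/2$, which gives (7).

The central term of (5) gives

$$M\ge2e^{-1/2}\ln2\cdot\sinh(\min\{a_0,g\}).\tag{8}$$

**Lemma 7.** *Put $x_j=\min\{a_j,s\}+\ln M+5$. Then $x_k\ge\Lambda_1$, and $x_{j+1}\le e^{x_j}$ for $0\le j<k$. If $M\le s$, then also $a_0\le\ln M+2$.*

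*Proof.* We have $x_k\ge s\ge\Lambda_1$. Both $\min\{a_{j+1},s\}$ and $\ln M+5$ are at most $e^{x_j-1}$, the first by (7). Their sum is therefore at most $e^{x_j}$. Finally, (8) gives $\min\{a_0,g\}\le\ln M+2$, which is less than $g$ when $M\le s$. ∎

### B.2 Proof of Part (a)

Here $L-k\to\infty$, so $\Lambda_k\to\infty$.

*Upper bound.* Fix $\epsilon\in(0,1)$, and choose $a_j=(1+\epsilon)\Lambda_{k+1-j}$ for $1\le j<k$. Note that $\ln(1/\gamma)\le(1+\epsilon)\Lambda_1$ for large $g$.

For $j\ge1$ and $\lambda=\Lambda_{k+1-j}$, inequality (6) bounds the $j$th term of (5) by

$$e^{-(1+\epsilon)\lambda}(2\lambda+2e^\lambda+2)\le4e^{-\epsilon\lambda}.$$

These values of $\lambda$ are at least $\Lambda_k$ and differ by at least $1$, so the terms sum to $o(1)$. Applying (6) also to $j=0$, we obtain

$$M\le e^{a_0}\ln2+e^{-a_0}\big(a_0+(1+\epsilon)\Lambda_k+2\big)+o(1).$$

Take $a_0=0$ for even $N$, and $a_0=\frac12\ln(\Lambda_k/\ln2)$ for odd $N$. Since $\epsilon$ is arbitrary, the upper bounds follow.

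*Lower bound.* The optimal quantizer now satisfies $M\le2\Lambda_k\le s$. Lemma 7 gives $x_1\ge\Lambda_k$, and hence

$$a_0\le\ln\Lambda_k+3,\qquad a_1\ge b:=\Lambda_k-\ln\Lambda_k-6.$$

Consider the cell $[a_0,a_1]$. Since $a_0=o(g)$ and $a_1-a_0\to\infty$, it has $(1-o(1))e^{-a_0}\le q\le1$.

It also has $\ln p\ge(1-o(1))\Lambda_k$. For $k=1$, this follows by integrating over $[s-1,s]$. For $k\ge2$, we integrate over $[b-1,b]$, where $w=1-o(1)$ because $b\le\ln s$.

Keeping only this cell and the central term in (5), we get

$$M\ge(1-o(1))\left[(e^{a_0}-1)\ln2+e^{-a_0}\Lambda_k\right].$$

The bracket equals $\Lambda_k$ when $a_0=0$, and is always at least $2\sqrt{\Lambda_k\ln2}-\ln2$. ∎

### B.3 Proof of Part (b)

By (3) and (4), it suffices to show that the minimum of $\sum_A\delta(A)$ is $(1+o(1))J^3/(24n^2)$.

Let $\mu(A)=\int_A(\operatorname{sech}u)^{1/3}du$. On an interval $A$ of length $\ell$, the function $\operatorname{sech}$ varies by a factor of at most $e^\ell$. Combining (1) with $x^2/2\le\cosh x-1\le e^{|x|}x^2/2$ gives

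$$e^{-\ell}\Big(\inf_Aw\Big)\frac{\mu(A)^3}{24}\le\delta(A)\le e^{2\ell}\frac{\mu(A)^3}{24}.\tag{9}$$

*Upper bound.* Following the companding construction [10], divide the line into $n+2$ intervals of equal $\mu$-measure. Let $[b_0,\infty)$ be the last one. For $a\ge0$,

$$3e^{-a/3}\le\mu([a,\infty))\le3\cdot2^{1/3}e^{-a/3}.$$

Hence $e^{-b_0}=O(n^{-3})$, and for large $n$ each of the $n$ bounded cells has length at most $4\ln2$.

Cells that meet a fixed window $[-G,G]$ have lengths tending to zero. The limiting fraction of the other cells tends to zero as $G\to\infty$. By (9), the bounded cells contribute at most $(1+o(1))J^3/(24n^2)$.

Now put $b_{j+1}=6e^{b_j/6}$, and split $[b_0,\infty)$ into $L$ cells at $b_1,\dots,b_{L-1}$. Do the same on the negative side, so that there are $n+2L=N$ cells in total.

For large $n$ we have $b_0\ge6$, so $b_L\ge6\Lambda_1\ge\ln(1/\gamma)$. By (6), the cell that starts at $b_j$ contributes at most

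$$e^{-b_j}(b_j+b_{j+1}+2)\le12e^{-5b_j/6}.$$

Since $b_{j+1}\ge b_j+6$, these terms sum to $O(n^{-5/2})$.

*Lower bound.* The optimal quantizer now has $\sum_A\delta(A)\to0$, so eventually $M\le4$ and $a_0<4$. Fix $G\ge4$, and let $j$ be the largest index with $a_j\le G$. Then $x_j\le G+7$, and Lemma 7 gives

$$L\le k-j+\ln^*(G+7).$$

There are $k-j-1$ cells beyond $G$ on each side. Therefore at most $n+O_G(1)$ cells meet $[-G,G]$.

Intersect these cells with $[-G,G]$, which can only decrease $\delta$. On this window $w\to1$ uniformly. Since the total loss tends to zero, (9) forces the largest length to tend to zero. By (9) and convexity of the cube,

$$\sum_A\delta(A)\ge(1-o(1))\frac{\mu([-G,G])^3}{24\,(n+O_G(1))^2}.$$

Letting $G\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

Put $\Lambda=\ln(1/h)$, and fix $\epsilon\in(0,1)$.

*Upper bound.* We use the standard device of rounding to a randomly shifted geometric grid. Fix $d'>d$, put $G=1/\epsilon$, and let $\tau$ be uniform on $[0,1)$. We describe the reported value $v$ for $u\ge0$, and treat negative $u$ symmetrically.

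- For $u\le G$, a finite set of values that depends only on $\epsilon$ achieves $C(u,v)\le(1+\epsilon)K(u)$, by continuity.
- For $G<u\le\Lambda$, round $u$ up to the next value $v=Ge^{d'(j+\tau)}$ with integer $j$. By (2),
$$C(u,v)\le e^{-u}(v+1)\le(v/u+\epsilon)K(u).$$
Since $\ln(v/u)$ is uniform on $[0,d')$, the mean of $v/u$ is $(e^{d'}-1)/d'$.
- For $\Lambda<u\le\infty$, report $v=\Lambda$. If $X=-1$, the logarithmic loss does not increase. If $X=1$, it is at most $e^{-2\Lambda}=h^2$.

This uses $2(\ln\Lambda)/d'+O(1)$ levels, which is eventually at most $N$. For some $\tau$,

$$H(X|Z)\le\left(\frac{e^{d'}-1}{d'}+\epsilon\right)H(X|Y)+h^2.$$

Divide by $H(X|Y)\ge h$ and let $h\to0$. Then let $\epsilon\to0$ and $d'\to d$.

*Lower bound.* For $u>0$, the definition of $C$ gives $C(u,v)\ge ve^{-u}$. It also gives $C(u,v)\ge\frac14e^{-u+2\epsilon u}$ when $v<(1-\epsilon)u$. By (2), we can choose $G\ge1$ such that for all $u\ge G$,

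$$\frac{C(u,v)}{K(u)}\ge\begin{cases}(1-\epsilon)v/u,&v\ge(1-\epsilon)u,\\ e^{2d},&v<(1-\epsilon)u.\end{cases}\tag{10}$$

Define a channel by

$$m(du)=\frac{\theta\,du}{|u|K(u)}\quad\text{on }G\le|u|\le\Lambda/3,\qquad\theta=\frac h{2\ln(\Lambda/(3G))}.$$

These outputs have total probability $\int\cosh u\,dm\le he^{2\Lambda/3}<1$. With the remaining probability, the channel reveals $X$. Then $H(X|Y)=h$.

Take any $N$-level quantizer, and let $v_j\in[-\infty,\infty]$ be half the log-likelihood ratios of its cells. Its redundancy is at least $\int\min_jC(u,v_j)\,dm$.

The points $v_j/(1-\epsilon)$ cut the support of $m$ into at most $N+2$ intervals. Suppose $u$ is interior to such an interval $[a,b]$ on the positive side. Every $v_j$ is either below $(1-\epsilon)u$ or at least $(1-\epsilon)b$. By (10), the interval contributes at least

$$(1-\epsilon)^2\theta\int_0^\ell\min\{e^t,e^{2d}\}\,dt,\qquad\ell=\ln(b/a).$$

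The same holds on the negative side.

This bound is convex in $\ell$ and vanishes at zero. After adding empty intervals, there are exactly $N+2$ values of $\ell$, with average $\bar\ell=h/(\theta(N+2))\to d$. For small $h$, Jensen's inequality gives

$$\frac{H(X|Z)}h\ge(1-\epsilon)^2\,\frac{e^{\bar\ell}-1}{\bar\ell}.$$

Let $h\to0$ and then $\epsilon\to0$. ∎

## Appendix D: Proof of Theorem 5

In this appendix, cells lie on the $y$-axis. Define

$$\Delta_A(g)=\min_c\int_A\phi(y)B(gy,gc)\,dy,\qquad\kappa=\frac{g\Delta_{\mathbb R}'(g)}{\Delta_{\mathbb R}(g)}.$$

By (3), $R(Z,g)=\sum_A\Delta_A/\Delta_{\mathbb R}$. We show that every term has a negative derivative.

Fix $g$. Write $\dot B=uB_u+vB_v$, where subscripts denote partial derivatives. For $v\ge0$, put

$$r_v(u)=\dot B(u,v)-\kappa B(u,v).$$

If $c\ge0$ is the minimizer for the cell $A$, the derivative with respect to $c$ vanishes. Therefore

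$$g\Delta_A'-\kappa\Delta_A=\int_A\phi(y)\,r_{gc}(gy)\,dy.\tag{11}$$

We need two identities. Scaling both arguments in (1) gives

$$\dot B(u,v)=\int_v^u\sinh(u-t)\operatorname{sech}t\,\big[1+(u-t)\coth(u-t)-t\tanh t\big]\,dt.\tag{12}$$

Next, $B_{uu}=B+\operatorname{sech}u$ implies

$$r_v''-r_v=f_v(u):=2B(u,v)-(\kappa-2+u\tanh u)\operatorname{sech}u.$$

Since $r_v(v)=r_v'(v)=0$,

$$r_v(u)=\int_v^u\sinh(u-t)f_v(t)\,dt.\tag{13}$$

This identity holds with any constant in place of $\kappa$.

*Step 1: $\kappa>2$.* For $u>0$, equation (1) gives

$$2B(u,0)\ge2(\cosh u-1)\operatorname{sech}u>u\tanh u\operatorname{sech}u.$$

Apply (13) with $v=0$ and with $2$ in place of $\kappa$. It shows that $\dot B(u,0)>2B(u,0)$. Both sides are even in $u$, and the minimizer for $\mathbb R$ is $c=0$. Integrating gives $\kappa>2$.

*Step 2: $r_v(u)<0$ for $0\le u<v$.* In (12) we have $0<t-u\le t$. As $x\coth x$ increases for $x>0$, the bracket is at most

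$$1+t\coth t-t\tanh t=1+\frac{2t}{\sinh2t}<2.$$

Hence $\dot B<2B<\kappa B$.

*Step 3: on $(v,\infty)$, $r_v$ starts negative and is positive after its first zero, if there is one.* For $u>v\ge0$, the bracket in (12) is at least $2-u\tanh u$. Also $B_v=-\sinh(u-v)\operatorname{sech}v<0$. Thus

$$uB_u\ge\dot B\ge(2-u\tanh u)B,$$

which says that $B(u,v)\cosh u/u^2$ is nondecreasing in $u$. It follows that

$$\frac{f_v(u)\cosh u}{u^2}=\frac{2B(u,v)\cosh u}{u^2}-\frac{\kappa-2}{u^2}-\frac{\tanh u}u$$

is strictly increasing.

By Step 1, $f_v$ is negative near $v$, so $r_v$ starts negative. Suppose $r_v$ has a first zero $u_0>v$. Then $r_v'(u_0)\ge0$, and (13) shows that $f_v$ has already become positive. For $u>u_0$,

$$r_v(u)=r_v'(u_0)\sinh(u-u_0)+\int_{u_0}^u\sinh(u-t)f_v(t)\,dt>0.$$

*Step 4: $\int_c^\infty\phi(y)r_{gc}(gy)\,dy\le0$ for every $c\ge0$.* By (1) and Fubini's theorem,

$$\int_c^\infty\phi(y)B(gy,gc)\,dy=\int_c^\infty S(\tau)\,d\tau,$$

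where

$$S(\tau)=g\operatorname{sech}(g\tau)\int_0^\infty\phi(\tau+x)\sinh(gx)\,dx.$$

Differentiating at fixed $c$, the integral of interest equals $\int_c^\infty S(\tau)(\lambda(\tau)-\kappa)\,d\tau$, with

$$\lambda(\tau)=g\,\partial_g\ln S(\tau)=1-g\tau\tanh(g\tau)+\mathrm E_\tau[gx\coth(gx)].$$

The expectation uses the density proportional to $e^{-\tau x-x^2/2}\sinh(gx)$ on $x>0$. This distribution decreases stochastically in $\tau$, so $\lambda$ is strictly decreasing on $[0,\infty)$.

At $c=0$ the integral is zero, by the definition of $\kappa$. Hence $\lambda-\kappa$ changes sign once, from positive to negative, and the integral is nonpositive for all $c\ge0$.

*Step 5: the cells.* By Step 3, the function $b\mapsto\int_c^b\phi(y)r_{gc}(gy)\,dy$ first decreases from zero and can afterwards only increase. By Step 4 its limit is nonpositive. It is therefore negative for every finite $b>c$.

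A cell $[a,b]$ with $0\le a<b\le\infty$ has its minimizer $c$ in $(a,b)$. The part of (11) over $[a,c]$ is negative by Step 2, and the part over $[c,b]$ is nonpositive. Cells on the negative side follow by reflection.

The only other possible cell is $[-b,b]$ with $b$ finite. It has $c=0$, so (11) is twice the integral over $[0,b]$, which is negative. ∎

## Appendix E: The Bound on $D_N$

For completeness, we verify that the Panter–Dite expression [10] is an upper bound for every $N$. For an interval $A=[a,b]$, let $c$ be the mean of $\phi$ restricted to $A$, and put $\nu=\int_A\phi^{1/3}$. We claim

$$\int_A\phi(y)(y-c)^2dy\le\nu^3/12.\tag{14}$$

By taking limits, it suffices to treat bounded intervals. Both sides vanish at $b=a$. Their derivatives in $b$ are $\phi(b)(b-c)^2$ and $\phi(b)^{1/3}\nu^2/4$. It is therefore enough to show that $b-c\le\nu/(2\phi(b)^{1/3})$.

With $\psi(x)=\ln(\phi(b-x)/\phi(b))$ and $\ell=b-a$, this inequality reads

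$$\int_0^\ell xe^{\psi}\,dx\le\frac12\int_0^\ell e^{\psi}\,dx\int_0^\ell e^{\psi/3}\,dx.$$

Both sides vanish at $\ell=0$. Since $\psi$ is concave and $\psi(0)=0$, its average on $[0,\ell]$ is at least $\psi(\ell)/2$. By Jensen's inequality, the derivative of the right side in $\ell$ is at least

$$\frac\ell2\left(e^{7\psi(\ell)/6}+e^{5\psi(\ell)/6}\right)\ge\ell e^{\psi(\ell)}.$$

The last expression is the derivative of the left side. This proves (14).

Finally, divide the line into $N$ intervals with equal $\nu$. Since $(\int\phi^{1/3})^3=6\sqrt3\,\pi$, summing (14) gives $D_N\le\sqrt3\,\pi/(2N^2)$. ∎
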